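# Worst-Case Error Amplification of Consensus-Based $k$-Hop Observers Is Doubly Exponential in $k$ for Unstable Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the uniform error bound of a consensus-based distributed $k$-hop observer can be improved by redesigning its correction law. The observed agent is a discrete-time linear system with an eigenvalue outside the unit circle. Each estimator uses the history of its unweighted consensus innovation and auxiliary messages of fixed length, with one exchange per step. For every $\Delta\ge3$ and all large $k$, we construct a graph of maximum degree $\Delta$ on which every linear time-invariant (LTI) law, of any order, amplifies some initial error by at least $\exp(c(\Delta-1)^k/k)$. Conversely, every graph of maximum degree $\Delta$ admits a dynamic LTI law with amplification at most $\exp(Ck(\Delta-1)^k)$. Continuous nonlinear and time-varying laws remain doubly exponential in the worst case, with lower bound $\exp(c\sqrt{(\Delta-1)^k/k})$. Relaying estimates along a tree, which lies outside this class, costs only $\exp(O(k))$. We also derive a consequence for a recent linear matrix inequality (LMI) method of safe controller synthesis.

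## I. INTRODUCTION

A controller in a multi-agent system often needs the states of agents with which it has no direct link. Distributed $k$-hop observers supply these states through local exchanges [1]–[3]. When the estimates enter a safety certificate, convergence is not enough, because the certificate must absorb the largest error that ever occurs.

Liu, Yan, Tian and Zhong [1] derive such a bound for a discrete-time observer with agent-dependent matrix gains and use it to synthesize invariant sets. Their bound contains a factor $\sqrt{\gamma_j}$, where $\gamma_j$ bounds the condition number of a Lyapunov matrix, and its growth with $k$ is not studied. Related work on unstable systems mainly concerns stability. Common gains are limited by the Laplacian spectrum [4], and recent discrete-time designs and their trade-offs appear in [5], [6]. A dynamic compensator at one agent restores stability [7], and even permits spectrum assignment [8]. These results leave open the size of the best achievable transient.

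Lower bounds on amplification are known for vehicle strings [10]–[12]. The closest one [11] treats identical controllers of arbitrary order and is exponential in graph distance. Loss of stability in growing networks is studied in [13], and exponential costs caused by a shortage of actuators in [14]. In a $k$-hop observer, every estimate can be corrected directly and every estimator is within distance $k$ of the source. One might therefore expect a cost exponential in $k$.

This paper shows that the worst-case cost is instead exponential in nearly the *number of estimators*. Throughout, the observed system has spectral radius greater than one, the innovation is the unweighted one of [1], and auxiliary messages have fixed length. The contributions are as follows.

1. For each degree bound $\Delta\ge3$ and all large $k$, we construct a graph on which every LTI correction law has amplification at least $\exp(c(\Delta-1)^k/k)$. This includes all gains admitted in [1].
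2. On a second graph of the same family, we prove the bound $\exp(c\sqrt{(\Delta-1)^k/k})$ for all continuous laws, including time-varying and adaptive ones with unlimited memory.
3. On every graph of maximum degree $\Delta$, we construct a dynamic LTI law with amplification at most $\exp(Ck(\Delta-1)^k)$. This determines the logarithm of the worst-case LTI amplification up to a factor $O(k^2)$.

Our graphs and the moving-cut argument are adapted from lower bounds in distributed computing [15], [16], which have been applied to Laplacian solvers in [17], [18]. Those bounds count bits and encode the hard instance in the input weights. Here the matrix is fixed and known, and the messages are real numbers. The step that handles this is a lower bound on a large minor of the inverse grounded Laplacian.

## II. PRELIMINARIES AND PROBLEM FORMULATION

Norms are Euclidean or spectral, $\rho(\cdot)$ is the spectral radius, and $\otimes$ is the Kronecker product. The submatrix of $X$ with rows $T$ and columns $S$ is $X_{T,S}$. For invertible $X$ and $|S|=|T|$, Jacobi's identity reads

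$$\det [X^{-1}]_{T,S}=\pm\det X_{S^c,T^c}/\det X. \tag{1}$$

### A. Graph-Theoretic Preliminaries

Let $\mathcal G$ be a connected undirected graph of maximum degree at most $\Delta$, with neighbor sets $\mathcal N_r$. Fix an agent $j$ and a range $k\ge2$. The *estimators* of $j$ are the agents at distance $2,\dots,k$ from $j$. They form a set $\mathcal O$ of size $\eta\ge1$. As in [1], let

$$M:=D+H,$$

where $D$ is the Laplacian of the subgraph induced by $\mathcal O$ and $H=\operatorname{diag}(|\mathcal N_r\cap\mathcal N_j|)_{r\in\mathcal O}$.

**Lemma 1.** *The eigenvalues of $M$ lie in $[\eta^{-2},2\Delta]$. The same holds for each connected component of $\mathcal O$, with its size in place of $\eta$.*

All proofs are collected in the Appendix.

### B. Observer System

Agent $j$ evolves as $x_j(t+1)=Ax_j(t)+Bu_j(t)$ with $A\in\mathbb R^{n\times n}$. Estimator $r$ runs

$$\hat x_r(t+1)=A\hat x_r(t)+B\hat u_r(t)+v_r(t)$$

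and forms the innovation

$$\xi_r=\sum_{s\in\mathcal N_r\cap\mathcal O}(\hat x_s-\hat x_r)+|\mathcal N_r\cap\mathcal N_j|\,(x_j-\hat x_r).$$

We grant every estimator the exact input, $\hat u_r=u_j$. Any uniform bound that allows for input-prediction errors must cover this case. The stacked errors $e_r:=x_j-\hat x_r$ then satisfy

$$e(t+1)=(I_\eta\otimes A)e(t)-v(t),\qquad \xi(t)=(M\otimes I_n)e(t). \tag{2}$$

The choice in [1] is $v_r=\Lambda_r\xi_r$ with constant matrices $\Lambda_r$. We allow a much wider class.

**Definition 1.** Fix $p\ge0$. In a *continuous observer*, estimator $r$ computes at time $t$ a correction $v_r(t)\in\mathbb R^n$ and an auxiliary message $\mu_r(t)\in\mathbb R^p$. Both are continuous functions of its *data*

$$\xi_r(0),\dots,\xi_r(t),\qquad \mu_s(0),\dots,\mu_s(t-1)\quad(s\in\mathcal N_r\cap\mathcal O).$$

These functions may depend arbitrarily on $r$, $t$, $A$ and $\mathcal G$. The observer is *LTI* if, for some real matrices $\Lambda_{r,\tau}$ and $N_{rs,\tau}$ and with $\mu_s(-1):=0$,

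$$\begin{bmatrix}-v_r(t)\\ \mu_r(t)\end{bmatrix}=\sum_{\tau=0}^{t}\Big(\Lambda_{r,\tau}\xi_r(t-\tau)+\sum_{s\in\mathcal N_r\cap\mathcal O}N_{rs,\tau}\mu_s(t-\tau-1)\Big). \tag{3}$$

The class also contains continuous leader-following protocols for identical agents that use aggregated relative states or outputs. It excludes discontinuous laws and repeated exchanges within one step. It also excludes laws that read $\hat x_r$ or an individual $\hat x_s$ other than through $\xi_r$.

### C. Problem Formulation

For $\epsilon>0$, define the *amplification*

$$\Gamma(\epsilon):=\sup\{\|e(t)\|/\epsilon:\ t\ge0,\ \|e(0)\|\le\epsilon\}.$$

For an LTI observer it is independent of $\epsilon$ and is written $\Gamma$. It is the best possible coefficient of the initial error in a uniform error bound. In particular, Theorem 2 of [1] implies $\Gamma\le\sqrt{\gamma_j}$.

**Problem 1.** Given $A$, $\Delta$ and $p$, determine the growth in $k$ of

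$$\Gamma^\star(k):=\sup_{\mathcal G,\,j}\ \inf_{\text{LTI observers}}\Gamma,$$

where $\mathcal G$ has maximum degree at most $\Delta$. Determine also whether continuous observers can avoid doubly exponential growth.

We write $a:=\rho(A)$, $b:=\Delta-1$ and $d:=n+p$.

## III. LOWER BOUNDS ON THE ERROR AMPLIFICATION

This section first builds a graph in which many independent quantities must travel between two groups of estimators. They can use a narrow fast route or a wide slow one, and the unstable mode grows during the delay.

### A. Graph Construction

**Definition 2.** Let $b\ge2$, let $\ell$ be a positive multiple of $b$, and let $h,w$ be positive integers with $6w\le m:=b^h$. The graph $\mathcal G(h,w,\ell)$ is built as follows.

1. Take the complete $b$-ary tree of depth $h$, and number its leaves $1,\dots,m$ from left to right.
2. For $i=1,\dots,m-w$, join leaves $i$ and $i+w$ by a path of $\ell$ edges with new interior vertices. Call this path a *wire*.
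3. Join the root to a new relay agent, and join the relay to agent $j$.

Set $k:=h+2+\lfloor\ell/2\rfloor$. Let $S$ be the first $w$ leaves and $T$ the last $w$ leaves.

The maximum degree is $\Delta$. Every agent other than $j$ and the relay is an estimator, and $m\le\eta\le(\ell+1)m$. The only nonzero entry of $H$ is a $1$ at the root.

The next lemma describes the bottleneck between $S$ and $T$.

**Lemma 2.** *Let $t^*:=\lceil \ell m/(2w)\rceil$. There are subsets $R_0\supseteq R_1\supseteq\dots\supseteq R_{t^*}\supseteq T$ of $\mathcal O$ with $R_0\cap S=\emptyset$, and subsets $X_0,\dots,X_{t^*-1}$ of size $h$, such that every estimator adjacent to $R_{\tau+1}$ belongs to $R_\tau\cup X_\tau$.*

A bottleneck matters only if enough information has to cross it. The following lemma guarantees this.

**Lemma 3.** *The $w\times w$ matrix $G:=[M^{-1}]_{T,S}$ satisfies*

$$|\det G|\ge(4(\ell+1))^{-m}.$$

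Lengthening the wires increases the delay in Lemma 2 linearly, while the exponent in Lemma 3 worsens only logarithmically. For this reason any $a>1$ suffices below.

### B. Linear Time-Invariant Observers

We can now state the main lower bound.

**Theorem 1.** *Let $a>1$ and $\Delta\ge3$. On $\mathcal G(h,w,\ell)$ with $w=2dh$, every LTI observer satisfies*

$$\Gamma\ge\frac{\sqrt a-1}{(a+1)\eta^2}\left(\frac{a^{\ell/8}}{4(\ell+1)}\right)^{m/w}. \tag{4}$$

*Consequently, there are $c=c(a,\Delta)>0$ and $k_0=k_0(a,\Delta,d)$ such that*

$$\Gamma^\star(k)\ge\exp\!\big(c\,b^k/(dk)\big)\qquad\text{for all }k\ge k_0.$$

On these graphs, any gain and Lyapunov matrix satisfying Assumption 3 of [1] have $\gamma_j\ge\Gamma^2$, whether or not that matrix is block diagonal. No sharper analysis can remove the growth, since (4) bounds actual trajectories.

**Remark 1.** The theorem is not vacuous for constant gains. Friedland [22] proved that if all principal minors of a complex matrix $M$ are nonzero, then $ZM$ can be given any spectrum by a complex diagonal $Z$. Suppose $A$ is multiplication by $\lambda$ on $\mathbb C\cong\mathbb R^2$. Placing all eigenvalues of $ZM$ at $\lambda$ gives real $2\times2$ gains for which the error vanishes in finite time. Theorem 1 bounds the transient that precedes this.

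### C. Nonlinear and Time-Varying Observers

A time-varying law can send different quantities through the tree at different times. Increasing $w$ defeats this strategy as well.

**Theorem 2.** *Let $a>1$ and $\Delta\ge3$. On $\mathcal G(h,w,\ell)$ with $w=\lceil\sqrt{2dh\ell m}\rceil$, every continuous observer satisfies, for every $\epsilon>0$,*

$$\Gamma(\epsilon)\ge\frac1{\eta^{4}}\left(\frac{a^{\ell/4}}{4(\ell+1)}\right)^{2m/w}. \tag{5}$$

*Consequently, there are $c=c(a,\Delta)>0$ and $k_0=k_0(a,\Delta,d)$ such that, for each $k\ge k_0$, some graph of maximum degree $\Delta$ forces*

$$\Gamma(\epsilon)\ge\exp\!\Big(c\sqrt{b^k/(dk)}\Big)$$

*for all continuous observers and all $\epsilon>0$.*

Thus continuous gain scheduling and adaptation cannot avoid doubly exponential amplification, even for arbitrarily small initial errors.

## IV. UPPER BOUNDS AND SAFE CONTROLLER DESIGN

### A. A Nearly Optimal LTI Observer

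To match Theorem 1, we use constant gains together with one compensator, the architecture of [7], [8]. The new issue is quantitative. The constant gains must make every mode sufficiently controllable and observable from a single agent.

**Lemma 4.** *Suppose $\mathcal O$ induces a connected subgraph, and label one estimator $1$. There is a diagonal matrix $W=\operatorname{diag}(\omega_r)$ with $\omega_r\in[1,2]$ such that the eigenpairs $M\varphi_i=\theta_iW\varphi_i$, normalized by $\varphi_i^\top W\varphi_l=\delta_{il}$, satisfy*

$$|\theta_i-\theta_l|\ge\frac1{400\Delta\eta^6}\quad(i\ne l),\qquad |\varphi_i(1)|\ge(C\eta)^{-C\eta},$$

*where $C$ depends only on $\Delta$.*

These estimates control the size of a deadbeat compensator.

**Theorem 3.** *For every $A$, $k$ and graph of maximum degree at most $\Delta$, there is an LTI observer without auxiliary messages such that $e(t)=0$ for $t\ge2\eta$ and*

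$$\Gamma\le(C\eta)^{C\eta},$$

*where $C$ depends only on $\Delta$ and $\|A\|$. One estimator in each component of $\mathcal O$ runs a filter of order at most $n\eta$, and all others use constant scalar gains.*

For $\Delta\ge3$ we have $\eta\le\sum_{i=2}^k\Delta b^{i-1}\le3b^k$. Theorems 1 and 3 therefore settle the LTI part of Problem 1 up to polynomial factors in the exponent.

**Corollary 1.** *Fix $A$ with $\rho(A)>1$, $\Delta\ge3$ and $p\ge0$. There are $c,C>0$ such that, for all large $k$,*

$$\exp\!\big(c(\Delta-1)^k/k\big)\le\Gamma^\star(k)\le\exp\!\big(Ck(\Delta-1)^k\big).$$

*In particular, $\log\log\Gamma^\star(k)=k\log(\Delta-1)+O(\log k)$.*

**Remark 2.** The double exponential disappears if any one of three hypotheses is dropped.

- *Instability.* If $a\le1$, the gain $A/(2\Delta)$ gives the error matrix $(I-M/(2\Delta))\otimes A$. Lemma 1 and $\|A^t\|=O((1+t)^{n-1})$ yield $\Gamma=O(\eta^{2n-2})$.
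- *Degree.* If $\Delta=2$, then $\eta\le2k$, and Theorem 3 gives $\Gamma\le\exp(O(k\log k))$.
- *Aggregated innovation.* Suppose each estimator propagates the estimate of one neighbor closer to $j$, in the spirit of [9], with the neighbors of $j$ supplying $x_j$. Then $e_r(t+1)=Ae_{\mathrm{parent}(r)}(t)$, so $\Gamma\le\sqrt\eta\,\max_{t\le k-2}\|A^t\|$.

### B. Consequence for LMI-Based Safety Synthesis

We now return to the synthesis in [1]. Let estimator $i$ have its own dynamics $(A_i,B_i)$ and a state constraint $c_ix_i\le1$. Put $A_i^{\rm cl}:=[A_i\ \ 0]+B_iK_i$, where $K_i$ is its feedback gain. After a Schur complement, the program of [1] contains the constraints

$$\begin{gathered}A_i^{\rm cl}\tilde L_i(A_i^{\rm cl})^\top\preceq\kappa_iL_i,\qquad \tilde L_i\succeq\beta_iI,\qquad L_i\preceq\rho_i\beta_iI,\\ L_i\succeq\frac{\kappa_i\rho_i\delta_i^2}{(1-\sqrt{\kappa_i})^2}I,\qquad c_iL_ic_i^\top\le1.\end{gathered} \tag{6}$$

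Here $\kappa_i\in(0,1)$, $\rho_i\ge1$, $\beta_i>0$, and $\delta_i$ bounds the estimation errors of agent $i$. Let $\Pi_i$ be the orthogonal projection onto $(\operatorname{range}B_i)^\perp$.

**Corollary 2.** *Suppose $\|c_i\|\,\|\Pi_iA_i\|\ge\varrho>0$ for all $i\in\mathcal O$. Take any continuous observer and any numbers $\delta_i$ such that $\|e_i(t)\|\le\delta_i$ for all $t$ whenever $\|e(0)\|\le\epsilon$. If (6) is feasible for all $i\in\mathcal O$, then*

$$\epsilon\le\frac{\sqrt\eta}{\varrho\,\Gamma(\epsilon)}.$$

The condition $\Pi_iA_i\ne0$ holds whenever $A_i$ is invertible and the agent has fewer inputs than states. For fixed $\varrho$, on the graphs of Theorem 2, the certificate therefore tolerates only initial errors that are doubly exponentially small in $k$. This remains so with exact input prediction and the best possible error bounds. The corollary limits this certificate and does not exclude safe controllers of other kinds.

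## V. CASE STUDY

Let $A$ be twice a planar rotation, so that $n=2$, $a=2$ and $\|A^t\|=2^t$. Take $\Delta=3$, $p=0$, $\ell=96$ and $w=4h$. The base in (4) is $4096/388\approx10.56$, and $\eta\le97\cdot2^h$. Table I evaluates (4) and the relay bound of Remark 2.

**Table I.** Bounds on the amplification for $\mathcal G(h,4h,96)$.

| $h$ | $k$ | Every LTI observer of Definition 1 | Tree relay |
|---|---|---|---|
| 12 | 62 | $>10^{75}$ | $<10^{21}$ |
| 16 | 66 | $>10^{1000}$ | $<10^{23}$ |
| 20 | 70 | $>10^{13000}$ | $<10^{25}$ |

By Remark 1, constant deadbeat gains exist in all three cases. The networks are large and the constants have not been optimized, so the table only illustrates the growth rates.

## VI. CONCLUSION

For an agent with $\rho(A)>1$ and a degree bound $\Delta\ge3$, the worst-case amplification of observers driven by the unweighted consensus innovation is doubly exponential in $k$. For LTI laws, its logarithm is $(\Delta-1)^k$ up to factors polynomial in $k$. For continuous laws, our bounds place the logarithm between $(\Delta-1)^{k/2}$ and $(\Delta-1)^k$ up to such factors, and we do not close this gap. We also do not show that constant gains attain the upper bound. Within these limits, the results indicate that scalable safety certificates for unstable agents should change the innovation itself, for example by relaying along a tree.

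## APPENDIX

***Proof of Lemma 1.*** The upper bound follows from Gershgorin's theorem. For the lower bound, write

$$f^\top Mf=\sum_{\{r,s\}}(f_r-f_s)^2+\sum_rH_{rr}f_r^2,$$

where the first sum runs over the edges inside $\mathcal O$. Every estimator is joined within its component, by at most $\eta-1$ edges, to an estimator at distance $2$ from $j$, whose entry in $H$ is at least $1$. The Cauchy–Schwarz inequality gives $f_r^2\le\eta f^\top Mf$. Summing over $r$ proves the claim, and the argument applies to each component. ∎

***Proof of Lemma 2.*** Assign a position to each estimator. Leaf $i$ has position $i$. Along the wire from leaf $i$ to leaf $i+w$, the position increases by $w/\ell$ per edge. An internal tree vertex has the position of its leftmost descendant leaf.

Put $\chi_\tau:=w+\tau w/\ell$. Let $R_\tau$ consist of the estimators with position greater than $\chi_\tau$, and let $X_\tau$ consist of the $h$ proper ancestors of leaf $\lfloor\chi_\tau\rfloor$. Clearly $R_0\cap S=\emptyset$. Since $\chi_{t^*}\le m/2+2w\le m-w$, we also have $T\subseteq R_{t^*}$.

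Suppose $r\in R_{\tau+1}$ is adjacent to an estimator $s\notin R_\tau$. The position of $s$ is smaller than that of $r$ by more than $w/\ell$. Hence $s$ is neither a wire neighbor nor a child of $r$, so it is the parent of $r$. The leaves below $s$ form an interval that contains a number at most $\lfloor\chi_\tau\rfloor$ and a number greater than $\chi_\tau$. Therefore $s\in X_\tau$. ∎

***Proof of Lemma 3.*** By the matrix-tree theorem, $\det M$ is the number of spanning trees of the subgraph induced by $\mathcal O$. A spanning tree uses a subset of the at most $2m$ edges of the $b$-ary tree, and it omits at most one edge from each of the at most $m$ wires. Thus

$$\det M\le4^m(\ell+1)^m.$$

By (1), it remains to show that the integer $\det M_{S^c,T^c}$ is nonzero. Let $\pi$ be a prime dividing $b$, and hence $\ell$. Work over $\mathbb F_\pi$, and suppose that $f$ vanishes on $T$ and $(Mf)_r=0$ for all $r\notin S$. We show that $f=0$.

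*Leaves.* The equations at the interior vertices of a wire say that $f$ has a constant increment along it. Since $\ell=0$ in $\mathbb F_\pi$, the two endpoints have equal values. Every leaf is joined to $T$ by a chain of wires, so $f$ vanishes on all leaves.

*Internal vertices.* Such a vertex $r$ has $M_{rr}=b+1=1$ in $\mathbb F_\pi$. Its equation is

$$f_r=f_{\mathrm{parent}(r)}+\sum_{s\text{ child of }r}f_s,$$

where the parent of the root is given the value $0$. If all $b$ children have the same value, the sum is zero and $f_r=f_{\mathrm{parent}(r)}$. This applies first just above the leaves and then, by induction, at every higher level. Hence all internal vertices have the value $0$.

*Wires.* At a leaf $i>w$, the equation now says that the values at its wire neighbors sum to zero. Either $i\in T$ and there is no wire from $i$ to $i+w$, or $f$ vanishes on that wire by descending induction on $i$. In both cases the wire from $i-w$ to $i$ has increment zero, so $f$ vanishes on it. This covers all wires.

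Thus $M_{S^c,T^c}$ is invertible modulo $\pi$, and its determinant has absolute value at least $1$. ∎

***Proof of Theorem 1.*** Assume $\Gamma<\infty$. We construct an analytic function that has a zero of high order at the origin and equals $\det G$ at the reciprocal of an unstable eigenvalue.

*Step 1: an interpolation identity.* Let $y_r(t):=(e_r(t),\mu_r(t-1))\in\mathbb R^d$, and let $y(z):=\sum_ty(t)z^t$ as a formal power series. Put $J:=[I_n\ \ 0]^\top\in\mathbb R^{d\times n}$. Equations (2) and (3) say that $Q(z)y(z)$ equals the initial value of $y$, where

$$Q(z):=I-z\big(I_\eta\otimes JAJ^\top+\Lambda(z)(M\otimes J^\top)+N(z)\big).$$

Here $\Lambda(z)$ is block diagonal with $d\times n$ blocks. The matrix $N(z)$ acts only on the message coordinates, so $N(z)(I_\eta\otimes J)=0$. We have $Q(0)=I$, and the $(r,s)$ block of $Q$ vanishes unless $r$ and $s$ are equal or adjacent.

Choose a unit vector $x\in\mathbb C^n$ with $Ax=\lambda x$ and $|\lambda|=a$. Set $V:=I_\eta\otimes Jx$ and $U(z):=\Lambda(z)(I_\eta\otimes x)$. Column $r$ of each of these matrices is supported on the coordinates of agent $r$. Moreover,

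$$QV=(1-\lambda z)V-zUM.$$

Let $\Phi(z):=V^*Q^{-1}V=\sum_t\Phi_tz^t$. Each $\Phi_t$ is a compression of the map $e(0)\mapsto e(t)$, so $\|\Phi_t\|\le\Gamma$, and $\Phi_0=I$. Multiplying the last display by $V^*Q^{-1}$ gives

$$g(z):=-zV^*Q^{-1}U=\big(I-(1-\lambda z)\Phi(z)\big)M^{-1}.$$

The right side converges for $|z|<1$, and $g(1/\lambda)=M^{-1}$. Also $g(z)=\sum_{t\ge1}(\lambda\Phi_{t-1}-\Phi_t)M^{-1}z^t$, so Lemma 1 yields

$$\|g(z)\|\le\frac{(a+1)\eta^2\,\Gamma}{\sqrt a-1}\qquad\text{for }|z|=a^{-1/2}. \tag{7}$$

*Step 2: the order of vanishing.* We claim that $\phi(z):=\det g(z)_{T,S}$ is divisible by $z^{wt^*/2}$. The argument uses the classical link between orders of minors and lengths of disjoint paths [19].

By the Cauchy–Binet formula, $\phi$ is a combination, with power-series coefficients, of minors $\det[Q^{-1}]_{T',S'}$. Here $T'$ and $S'$ are sets of $w$ coordinates belonging to agents in $T$ and $S$, respectively. Since $\det Q$ has constant term $1$, identity (1) reduces the claim to the same claim for $\det Q_{S'^c,T'^c}$.

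A nonzero term of this determinant has the form $\pm\prod_iQ_{\sigma(i),i}$ for a bijection $\sigma:T'^c\to S'^c$. Iterating $\sigma$ from the elements of $S'$ produces $w$ disjoint paths of coordinates that end in $T'$. Each step stays within one agent or moves to an adjacent agent. Each step also contributes an off-diagonal entry of $Q$, which is divisible by $z$.

Fix $\tau<t^*$. The agents in $X_\tau$ have $dh=w/2$ coordinates in total, so at least $w/2$ paths avoid them. Each such path starts outside $R_{\tau+1}$ and ends inside it. By Lemma 2, the step on which it first enters $R_{\tau+1}$ starts in $R_\tau\setminus R_{\tau+1}$. These layers are disjoint for different $\tau$. The paths therefore have at least $wt^*/2$ steps in total, which proves the claim.

*Step 3: conclusion.* We have $wt^*/2\ge\ell m/4$. Apply the maximum principle to $\phi(z)/z^{wt^*/2}$ on $|z|\le a^{-1/2}$. Lemma 3 and (7) give

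$$(4(\ell+1))^{-m}\le|\det G|=|\phi(1/\lambda)|\le a^{-\ell m/8}\left(\frac{(a+1)\eta^2\,\Gamma}{\sqrt a-1}\right)^{w}.$$

This is (4).

For the last assertion, fix a multiple $\ell$ of $b$ with $a^{\ell/8}\ge4\mathrm e(\ell+1)$. It depends only on $a$ and $b$. Given $k$, put $h=k-2-\lfloor\ell/2\rfloor$. For large $k$ we have $6w\le m$, and (4) gives $\log\Gamma\ge m/(2dh)-O(k)$. Since $m=b^{k-2-\lfloor\ell/2\rfloor}$, the assertion follows. ∎

***Proof of Theorem 2.*** Put $q:=dht^*$. Since $t^*\le\ell m/w$, the choice of $w$ gives $q\le w/2$. Let $\sigma_1\ge\dots\ge\sigma_w$ be the singular values of $G$. Lemmas 1 and 3 give

$$(4(\ell+1))^{-m}\le\eta^{2q}\sigma_{q+1}^{\,w-q}.$$

Using $w-q\ge w/2\ge q$, we obtain

$$\sigma_{q+1}\ge\eta^{-2}(4(\ell+1))^{-2m/w}. \tag{8}$$

Let $Z\subseteq\mathbb R^S$ be spanned by the first $q+1$ right singular vectors of $G$, and extend its elements by zero to $\mathcal O$. Choose a real unit vector $x$ with $\|A^{t^*}x\|=\|A^{t^*}\|\ge a^{t^*}$. For a unit vector $\zeta\in Z$, run the observer from

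$$e(0)=\epsilon\eta^{-2}(M^{-1}\zeta)\otimes x.$$

Then $\|e(0)\|\le\epsilon$, and $\xi(0)=\epsilon\eta^{-2}\zeta\otimes x$ vanishes outside $S$.

Record $(v_s(\tau),\mu_s(\tau))$ for all $s\in X_\tau$ and $0\le\tau<t^*$. This defines a continuous map from the $q$-dimensional unit sphere of $Z$ to $\mathbb R^q$. By the Borsuk–Ulam theorem, used here as in the theory of continuous widths [20], some pair $\pm\zeta$ produces the same record.

We show by induction on $\tau\le t^*$ that every $r\in R_\tau$ has the same data at time $\tau$ in these two runs. For $\tau=0$, we have $\xi_r(0)=0$ in both runs. Now let $r\in R_{\tau+1}\subseteq R_\tau$. Its new data consist of its neighbors' messages $\mu_s(\tau)$ and

$$\xi_r(\tau+1)=A\xi_r(\tau)-\sum_sM_{rs}v_s(\tau).$$

By Lemma 2, every $s$ involved lies in $R_\tau\cup X_\tau$. For $s\in R_\tau$, the pair $(v_s(\tau),\mu_s(\tau))$ agrees in the two runs by the induction hypothesis. For $s\in X_\tau$, it agrees because the records agree. This completes the induction.

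Hence the agents in $T$ apply identical corrections before time $t^*$. By (2), their stacked errors at time $t^*$ differ between the two runs by

$$2\epsilon\eta^{-2}(G\zeta)\otimes A^{t^*}x.$$

In one of the runs, $\|e(t^*)\|\ge\epsilon\eta^{-2}\sigma_{q+1}a^{t^*}$. Combining this with (8) and $t^*\ge\ell m/(2w)$ proves (5).

Finally, choose $\ell$ and $h$ as in the proof of Theorem 1. For large $k$ we have $6w\le m$ and $m/w\ge\sqrt{m/(8dh\ell)}$. Inequality (5) gives $\log\Gamma(\epsilon)\ge2m/w-O(k)$, which proves the last assertion. ∎

***Proof of Lemma 4.*** Choose the $\omega_r$ independently and uniformly from $[1,2]$. By Lemma 1, all $\theta_i$ lie in $\mathcal J:=[1/(2\eta^2),2\Delta]$. Steps 1 and 2 adapt spectral averaging and the proof of Minami's estimate in [21].

*Step 1: spectral averaging.* Fix $r$ and all weights except $\omega_r$. We claim that, for every Borel function $F\ge0$,

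$$\int_1^2\sum_i\omega_r\varphi_i(r)^2F(\theta_i)\,d\omega_r\le4\eta^2\int_{\mathcal J}F(\theta)\,d\theta. \tag{9}$$

By Rellich's theorem, the eigenpairs can be chosen analytic in $\omega_r$. Differentiating gives $\theta_i'=-\theta_i\varphi_i(r)^2$, so $\omega_r\varphi_i(r)^2\le4\eta^2|\theta_i'|$.

The determinant of $M-\theta W$ is affine in $\omega_r$. Its slope is $-\theta$ times the principal minor that omits $r$, which is nonzero for all but finitely many $\theta$. Each remaining $\theta$ is an eigenvalue for at most one value of $\omega_r$, and it is then simple. A change of variables proves (9). The same proof applies to principal submatrices of $M$.

*Step 2: gaps.* Let $n_I$ count the eigenvalues in an interval $I$, and let $n_I^r$ be the count after deleting row and column $r$. Since $\sum_r\omega_r\varphi_i(r)^2=1$, inequality (9) bounds both $\mathbb En_I$ and $\mathbb En_I^r$ by $4\eta^3|I|$. Interlacing gives $n_I-1\le n_I^r$, and $n_I^r$ does not depend on $\omega_r$. Hence

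$$\mathbb E[n_I(n_I-1)]\le\sum_r\mathbb E\Big[n_I^r\sum_i\omega_r\varphi_i(r)^2\mathbf 1_I(\theta_i)\Big]\le(4\eta^3|I|)^2.$$

Let $0<\delta\le1$. Two eigenvalues within distance $\delta$ lie in a common interval $[l\delta,(l+2)\delta]$ with $l$ an integer in $[0,2\Delta/\delta]$. There are at most $3\Delta/\delta$ such intervals, so this event has probability at most $96\Delta\eta^6\delta$. In particular, the spectrum is almost surely simple, and the gap bound of the lemma fails with probability less than $1/4$.

*Step 3: eigenvector entries.* Let $f_r(\theta):=[\operatorname{adj}(M-\theta W)]_{1r}$. Every nonzero off-diagonal entry of $M$ equals $-1$, so the path expansion of a cofactor gives

$$f_r(\theta)=\sum_{P}\det(M-\theta W)_{\mathcal O\setminus P,\,\mathcal O\setminus P},$$

where $P$ runs over the simple paths from $1$ to $r$ in $\mathcal O$. This polynomial is affine in each weight and does not involve $\omega_r$. For a shortest path $P$, the monomial $\prod_{s\notin P}\omega_s$ has maximal degree and arises from no other path. Its coefficient is $(-\theta)^{|\mathcal O\setminus P|}$.

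For real $\alpha\ne0$ and $\alpha'$, we have $\int_1^2|\alpha\omega+\alpha'|^{-1/2}d\omega\le3|\alpha|^{-1/2}$. Apply this successively to the variables of that monomial. Each integration replaces the polynomial by a partial derivative, and the last derivative is the coefficient above. For $\theta\in\mathcal J$, we obtain

$$\mathbb E|f_r(\theta)|^{-1/2}\le3^\eta(2\eta^2)^{\eta/2}\le(5\eta)^\eta. \tag{10}$$

At an eigenvalue,

$$\operatorname{adj}(M-\theta_iW)=\det W\prod_{l\ne i}(\theta_l-\theta_i)\,\varphi_i\varphi_i^\top.$$

Since $|\varphi_i(r)|\le1$, it follows that $|f_r(\theta_i)|\le(4\Delta)^\eta|\varphi_i(1)|$ for every $r$. Averaging over $r$ with the weights $\omega_r\varphi_i(r)^2$ gives

$$\sum_i|\varphi_i(1)|^{-1/2}\le(4\Delta)^{\eta/2}\sum_r\sum_i\omega_r\varphi_i(r)^2|f_r(\theta_i)|^{-1/2}.$$

By (9), Tonelli's theorem and (10), the expectation of the right side is at most $8\Delta\eta^3(4\Delta)^{\eta/2}(5\eta)^\eta$. By Markov's inequality, the left side exceeds four times this number with probability at most $1/4$. Both conclusions of the lemma therefore hold with positive probability. ∎

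***Proof of Theorem 3.*** The components of $\mathcal O$ are decoupled in (2), so we may assume that $\mathcal O$ is connected. Take $W$ from Lemma 4. Use $v_r=\omega_r^{-1}\xi_r$ for $r\ne1$ and $v_1=\omega_1^{-1}(\xi_1+\bar v)$, where $\bar v$ is the filter output.

We first treat $A$ as a scalar indeterminate $\alpha$. In the coordinates $\tilde e_i:=\varphi_i^\top We$,

$$\tilde e(t+1)=F\tilde e(t)-\beta\bar v(t),\qquad \xi_1=\bar c^\top\tilde e,$$

where $F:=\operatorname{diag}(\alpha-\theta_i)$, $\beta_i:=\varphi_i(1)$ and $\bar c_i:=\omega_1\theta_i\beta_i$. Define

$$\pi_i(\alpha):=\frac{(\alpha-\theta_i)^\eta}{\prod_{l\ne i}(\theta_l-\theta_i)},\qquad K_i:=\frac{\pi_i}{\beta_i},\qquad E_i:=\frac{\pi_i}{\bar c_i}.$$

Both $F_1:=F-\beta K^\top$ and $F_2:=F-E\bar c^\top$ have the characteristic polynomial

$$\prod_l(s-\alpha+\theta_l)+\sum_i\pi_i\prod_{l\ne i}(s-\alpha+\theta_l).$$

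It is monic and agrees with $s^\eta$ at the $\eta$ distinct points $s=\alpha-\theta_i$, so it equals $s^\eta$. Thus $F_1^\eta=F_2^\eta=0$.

Agent $1$ runs the filter

$$\psi(t+1)=F_1\psi(t)+E\big(\xi_1(t)-\bar c^\top\psi(t)\big),\qquad \bar v=K^\top\psi,\qquad\psi(0)=0.$$

The difference $\tilde e-\psi$ evolves by $F_2$. Hence $\tilde e(t)=\Omega_t(\alpha)\tilde e(0)$, where

$$\Omega_t:=F_1^t+\sum_{\tau=0}^{t-1}F_1^{t-1-\tau}\beta K^\top F_2^\tau,$$

and $\Omega_t=0$ for $t\ge2\eta$. All entries are real polynomials in $\alpha$. Substituting $A$ for $\alpha$, entry by entry, preserves these identities and gives the required filter of order $n\eta$.

It remains to bound $\Omega_t$. Below, $C$ may change from line to line. Let $R:=\|A\|+1$ and $|\alpha|=R$. Lemma 4 bounds the norms of $\beta$, $\bar c$, $K$ and $E$ by $(C\eta)^{C\eta}$. Since $F_1$ is nilpotent,

$$\sum_tF_1^tz^t=\operatorname{adj}(I-zF+z\beta K^\top).$$

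Apply the identity $\det(X+yy'^\top)=\det X+y'^\top\operatorname{adj}(X)y$ to each minor. For $|z|=1$, every entry of the right side is then at most

$$(1+R+2\Delta)^\eta(1+\|\beta\|\|K\|)$$

in absolute value. Cauchy's estimate gives $\|F_1^t\|\le(C\eta)^{C\eta}$ for all $t$. The same argument applies to $F_2$, so $\|\Omega_t(\alpha)\|\le(C\eta)^{C\eta}$. Finally,

$$\Omega_t(A)=\frac1{2\pi\mathrm i}\oint_{|\alpha|=R}\Omega_t(\alpha)\otimes(\alpha I-A)^{-1}d\alpha,$$

and $\|(\alpha I-A)^{-1}\|\le1$ on this circle. The change of coordinates has condition number at most $\sqrt2$. Therefore $\Gamma\le(C\eta)^{C\eta}$. ∎

***Proof of Corollary 2.*** The first line of (6) gives $\|A_i^{\rm cl}\|^2\le\kappa_i\rho_i$. Since $\Pi_iA_i^{\rm cl}=[\Pi_iA_i\ \ 0]$, we have $\|\Pi_iA_i\|^2\le\kappa_i\rho_i$. The second line gives $\kappa_i\rho_i\delta_i^2\|c_i\|^2\le1$. Hence $\delta_i\le1/\varrho$, and

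$$\epsilon\,\Gamma(\epsilon)\le\Big(\sum_{i\in\mathcal O}\delta_i^2\Big)^{1/2}\le\frac{\sqrt\eta}{\varrho}.\qquad∎$$
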